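\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\pr}{\operatorname{pr}}

\title{Finite-Dimensional Causal Attention:\\ The Sharp Exponent of Forgetting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An attention head avoids dilution only by pushing distant keys down. We determine how
slowly a head with $m$ query--key dimensions can do this. Lian showed that
finite-dimensional group representations cannot produce a logarithmic distance bias. We
allow arbitrary unbounded queries and keys, and prove that the smallest attention weight
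within distance $d$ is at most $\exp(-\Omega((d/\log d)^{2/(m+1)}))$. An explicit fractal
encoding attains the exponent $2/(m+1)$. Thus the exponent of ALiBi is optimal in one
dimension, while two dimensions already give a sublinear decay that no representation can
produce. At finite length $n$, keeping every weight above a constant times $(1+d)^{-c}$
takes $(1+o(1))\log_c\log n$ dimensions. The results hold for softmax and for causal
optimal-transport attention at every balancing strength below one, with arbitrary bounded
content.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A causal attention head divides one unit of weight among a growing number of keys. If its
scores are bounded, the weight of every recent key tends to zero, and attention
\emph{dilutes}. This holds for softmax~\cite{velickovic} and, by a theorem of
Lian~\cite{lian}, for causal optimal-transport (OT) attention. A distance bias with summable
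weights prevents dilution~\cite{qin,lian}, at a cost to old keys. The linear bias of
ALiBi~\cite{alibi} leaves a key at distance $d$ an exponentially small weight. The
logarithmic bias $-c\log(1+d)$ with $c>1$~\cite{kerple} leaves it a polynomially small one.

Up to a term that is constant in each row, the linear bias is an inner product, so it can be
stored in the queries and keys. For the logarithmic bias, Lian found an
obstruction~\cite[\S4.1]{lian}: no kernel $u^\top A^dw$ of a finite-dimensional
representation is asymptotic to $-c\log d$. The proof shows that such a kernel is either
bounded or at least linear along a subsequence. It depends on translation invariance, which
the queries and keys computed by a network need not have, and it gives no bound at finite
length.

We ask how much of this obstruction is due to dimension alone. The answer is an exact
exponent. Arbitrary queries and keys in $\R^m$ cannot produce a logarithmic bias, or even a
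bias of order $-d^{\alpha}$ with $0<\alpha<2/(m+1)$. They can produce one of order
$-d^\alpha$ for every $\alpha\in(2/(m+1),1]$.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{Lower bound.} For every head of dimension $m$ and every large $d$, some key
within distance $d$ of its query has weight $\exp(-\Omega((d/\log d)^{2/(m+1)}))$
(Theorem~\ref{thm:lower}). Neither bounded content of arbitrary rank nor the nonlinear OT
correction avoids this.
\item \textbf{Matching encoding.} A superposition of lattice paths at infinitely many scales
keeps every weight above $\exp(-d^{2/(m+1)+o(1)})$ at all context lengths
(Theorem~\ref{thm:upper} and Corollary~\ref{cor:exponent}).
\item \textbf{The dimension of a power law.} Keeping all weights above a constant times
$(1+d)^{-c}$ up to length $n$ requires $\log_c\log n-O(\log\log\log n)$ dimensions. A
diagonal representation of dimension $\lceil\log_c\log n\rceil$ suffices
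(Theorem~\ref{thm:power}).
\end{enumerate}

\paragraph{Scope.}
We study the attention weights of one head, in the worst case over positions. We make no
claim about loss or training, and we report no experiments.

\section{Background: dimension and forgetting under a causal mask}
\label{sec:background}

\paragraph{Attention.}
Fix a length $n\le\infty$. For $1\le j\le t\le n$, the score of query $t$ for key $j$ is
$b_{tj}+a_{tj}$. The \emph{content} $a$ is any array with $|a_{tj}|\le B$, and the
\emph{bias} $b$ may be unbounded. Let $K_{tj}=e^{b_{tj}+a_{tj}}$, $\rho\in[0,1)$ and
$\gamma=\rho/(1-\rho)$. Causal OT attention is the unique solution~\cite[\S3.1]{lian} of
\begin{equation}
P_{tj}=\lambda_tK_{tj}M_{tj}^{-\gamma},\qquad M_{tj}=\sum_{i=j}^tP_{ij},\qquad
\sum_{j\le t}P_{tj}=1. \tag{FP}\label{eq:fp}
\end{equation}
The case $\rho=0$ is softmax.

\paragraph{Dimension.}
For $m\ge1$, a bias has \emph{dimension at most $m$} if
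\begin{equation}
b_{tj}=r_t+\ip{q_t}{k_j}\quad(j\le t)\qquad\text{for some }r_t\in\R,\ q_t,k_j\in\R^m.
\label{eq:dim}
\end{equation}
We assume nothing about the size or origin of these vectors. On a fixed input sequence, the
definition covers a dot-product head of dimension $m$ in any layer, with any rotary encoding
and any position-dependent temperature. The biases of ALiBi, FoX~\cite{fox} and
CABLE~\cite{cable} have dimension one~\cite[\S4]{lian}. A kernel $u^\top A^{t-j}w$ with
invertible $A\in\R^{m\times m}$ has the form~\eqref{eq:dim}, with $q_t=(A^t)^\top u$ and
$k_j=A^{-j}w$. A nilpotent part of $A$ affects finitely many distances and can be counted as
content.

\paragraph{Forgetting.}
The \emph{forgetting profile} of a head is
\[
F(d)=\sup\{\log(1/P_{tj}):\ 0\le t-j\le d\}\in[0,\infty].
\]
Thus $e^{-F(d)}$ is the weight guaranteed to every key within distance $d$, however long the
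context. A head that dilutes has $F\equiv\infty$. ALiBi has $F(d)\asymp d$, and a logarithmic
bias with $c>1$ has $F(d)=c\log(1+d)+O(1)$. Appendix~\ref{app:notation} lists the notation.

\section{The forgetting exponent of a finite-dimensional head}
\label{sec:infinite}

In this section $n=\infty$. We bound $F$ from below (Section~\ref{sec:lower}), construct
slowly decaying biases (Section~\ref{sec:upper}), and pass from these biases to attention
weights (Section~\ref{sec:transfer}). Appendix~\ref{app:infinite} contains the proofs.

\subsection{A lower bound for arbitrary queries and keys}
\label{sec:lower}

\begin{theorem}[Forgetting in finite dimension]
\label{thm:lower}
Let $b$ have dimension at most $m$.
\begin{enumerate}
\item[(i)] For every bounded content and every $\rho\in[0,1)$,
\[
\liminf_{d\to\infty}\frac{F(d)}{(d/\log d)^{2/(m+1)}}>0 .
\]
\item[(ii)] If $\sup_tb_{t,t-d}\to-\infty$ as $d\to\infty$, the same bound holds with
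$\sup\{|b_{tj}|:0\le t-j\le d\}$ in place of $F(d)$.
\end{enumerate}
\end{theorem}

Part (ii) contains Lian's exclusion of logarithmic kernels. It removes translation
invariance, and it excludes every subpolynomial decay to $-\infty$.

The exponent has a geometric meaning. To keep its weight, a new key must stand out from most
earlier keys in the direction of its query. In a window of length $d$, it stands out by about
a fraction $\epsilon=1/F(d)$ of their width in that direction. A sphere in $\R^m$ has room
for about $\epsilon^{-(m-1)/2}$ such keys, and a ball has room for $1/\epsilon$ such spheres.
This suggests $d\lesssim F(d)^{(m+1)/2}$. The difficulty is that the keys need not stay in a
ball. The mask hides the scores of future keys, so the keys may grow exponentially in
directions that change with time. The proof isolates those directions and shows that, for
most queries, they matter only at bounded distance.

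\subsection{An encoding that attains the exponent}
\label{sec:upper}

\begin{theorem}[Sublinear biases in fixed dimension]
\label{thm:upper}
Let $m\ge2$, and write $d=t-j$.
\begin{enumerate}
\item[(i)] For every $\alpha\in(\frac2{m+1},1)$ there are a constant $C$ and a bias of
dimension at most $m$ such that $d^\alpha\le-b_{tj}\le Cd^\alpha$ for all $j\le t$. Its
vectors satisfy $|q_t|+|k_t|=O(t^\alpha)$.
\item[(ii)] There are a constant $C$ and a bias of dimension at most $m$ such that, for all
$j\le t$,
\[
d^{2/(m+1)}\le-b_{tj}\le d^{2/(m+1)}\exp\bigl(C\sqrt{\log(2+d)}\bigr).
\]
\end{enumerate}
\end{theorem}

For example, two dimensions give a bias of order $-d^{0.7}$ and four give one of order
$-\sqrt d$. No representation of any finite dimension gives either. The gap between bounded
and linear kernels is therefore a consequence of translation invariance.

At each scale of the construction, the key follows a path that sweeps an
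$(m-1)$-dimensional grid back and forth, and the query points slightly ahead along that path.
The last coordinate separates successive sweeps. It is prevented from drifting, and the loss
of separation that this causes is covered by the next coarser scale.

\subsection{From biases to attention weights}
\label{sec:transfer}

On top of a summable bias, the OT correction changes each weight by only a constant factor.

\begin{lemma}
\label{lem:transfer}
Let $n\le\infty$. Suppose that $b_{tt}=0$ and $b_{tj}\le\beta(t-j)$, where
$\sum_{0\le d<n}e^{\beta(d)}\le\Sigma<\infty$. Then
$C^{-1}e^{b_{tj}}\le P_{tj}\le Ce^{b_{tj}}$, with $C$ depending only on $\Sigma$, $B$ and
$\rho$.
\end{lemma}

Apply this to Theorem~\ref{thm:upper}(ii) when $m\ge2$, and to ALiBi when $m=1$. Together with
Theorem~\ref{thm:lower}, it determines the best exponent.

\begin{corollary}[Sharp exponent]
\label{cor:exponent}
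Fix $m\ge1$, $\rho\in[0,1)$ and bounded content. Every bias of dimension at most $m$ has
$F(d)\ge d^{2/(m+1)-o(1)}$. One such bias, independent of $\rho$ and of the content, has
$F(d)=d^{2/(m+1)+o(1)}$.
\end{corollary}

\section{Power laws at finite length}
\label{sec:finite}

By Theorem~\ref{thm:lower}, no fixed dimension supports the guarantee
\begin{equation}
P_{tj}\ge\eta\,(1+t-j)^{-c}\qquad(1\le j\le t\le n)
\label{eq:floor}
\end{equation}
for $n=\infty$. We now find the dimension needed for finite $n$. Rows sum to one, so only
$c>1$ allows a constant $\eta>0$ independent of $n$. The proof is in
Appendix~\ref{app:finite}.

\begin{theorem}[Dimension of a power-law guarantee]
\label{thm:power}
Fix $c>1$, $\rho\in[0,1)$ and $B\ge0$, and let $16\le n<\infty$.
\begin{enumerate}
\item[(i)] Let $\eta\in(0,1]$. If \eqref{eq:floor} holds for some bias of dimension at most
$m$ and some content bounded by $B$, then
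\[
m\ge\log_c\log n-2\log_c\log\log n-C,\qquad C=C(c,\rho,B,\eta).
\]
\item[(ii)] There is $\eta=\eta(c,\rho,B)>0$ such that, for every $n$, the kernel of a
diagonal representation of dimension $\lceil\log_c\log n\rceil$ satisfies~\eqref{eq:floor}
for every content bounded by $B$.
\end{enumerate}
\end{theorem}

In the construction, each added dimension raises the supported length to the power $c$.
For power laws, representations are thus optimal to first order among all encodings. By
Lemma~\ref{lem:transfer}, part (i) also applies to every factorization that reproduces
$-c\log(1+t-j)$ with bounded error on the causal triangle.

\section{Related work}
\label{sec:related}

\paragraph{Dilution and positional biases.}
The closest work is Lian's~\cite{lian}. We take from it the operator~\eqref{eq:fp}, the model
of bounded content, and the question of which kernels finite dimension permits. Dispersion of
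softmax is proved in~\cite{velickovic}, and summability is proposed as a criterion for
extrapolation in~\cite{qin}. KERPLE~\cite{kerple} adds logarithmic and fractional-power
biases directly to the score matrix. FlashBias~\cite{flashbias} and GOAT~\cite{goat} store
biases in extra query and key coordinates, which is the setting of~\eqref{eq:dim}. The
low-rank bottleneck of~\cite{bottleneck} concerns exact representation of arbitrary attention
matrices. Our lower bounds use only a one-sided condition on the unmasked weights.

\paragraph{Fractal embeddings.}
Assouad's theorem~\cite{assouad} realizes $|t-j|^\alpha$, up to constants, as a squared
Euclidean distance, which gives a sublinear bias in some finite dimension. A squared distance
in $\R^{m-1}$ uses $m$ query--key coordinates, and a volume count restricts this route to
$\alpha\ge2/(m-1)$. Our encoding is not symmetric and reaches $2/(m+1)$. Its scales are
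combined by the group law of the Heisenberg group. The idea of building a curve scale by scale
under a cone condition in that group comes from work on vertical curves. In particular,
Antonelli and Young~\cite{ay1} construct vertical curves of Hausdorff dimension above two; see
also~\cite{ay2}. The lattice paths below are chosen to obtain the optimal exponent in each
dimension. Exponential sums for slowly decaying kernels, as in
Theorem~\ref{thm:power}(ii), are classical~\cite{beylkin}.

\paragraph{Tools in the lower bounds.}
The coloring in Lemma~\ref{lem:packing} adapts the nets used by Dudley~\cite{dudley} and by
Bronshtein and Ivanov~\cite{bi} to approximate convex bodies. Splitting time when a
determinant doubles is familiar from linear bandits~\cite{abbasi}. We also use skeleton
approximation~\cite{skeleton} and the realization of a triangular array as a time-varying
linear system~\cite{dewilde}. The removal of exponential directions is a finite version of
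the Oseledets splitting~\cite{oseledets}, carried out at times chosen as in Pliss's
lemma~\cite{pliss}. We prove the versions that we need.

\section{Discussion and conclusion}
\label{sec:discussion}

Lian's obstruction extends from representations to all finite-dimensional scores, and from
$\log d$ to every power below $d^{2/(m+1)}$. It extends to no higher power. Causal column
balancing changes neither this exponent nor, to first order, the dimension needed for a power
law. That dimension grows very slowly, so at the head dimensions used in practice the
obstruction is an asymptotic one.

\paragraph{Theoretical limitations.}
We do not decide whether $F(d)=O(d^{2/(m+1)})$ is attainable for $m\ge2$. The constant in
Theorem~\ref{thm:lower} comes from compactness, and the constants in the constructions are
large. Theorem~\ref{thm:power}(ii) guarantees a lower bound on the weights; approximating the
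logarithmic kernel with bounded error may need more dimensions. For $\rho>0$ we treat the
fixed point and not its finite Sinkhorn iterates.

\appendix
\section{Notation}
\label{app:notation}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Symbol & Meaning & Defined in\\
\midrule
$b$, $a$, $B$ & bias, content, bound on the content & Section~\ref{sec:background}\\
$P$, $M$, $\lambda_t$ & attention, prefix mass, row normalizer & \eqref{eq:fp}\\
$m$, $F$ & dimension, forgetting profile & Section~\ref{sec:background}\\
$f$, $g$ & negated bias up to a row term, and its increments & Appendix~\ref{app:admissible}\\
$G$, $Z$ & bound on $|f|$, bound on the number of small entries of a row &
Appendix~\ref{app:admissible}\\
\bottomrule
\end{tabular}
\end{center}
Other symbols are local to the proof in which they appear. Vector norms are Euclidean unless
marked otherwise, matrix norms are operator norms, and $C$ may change from line to line.

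\section{Proofs for Section~\ref{sec:infinite}}
\label{app:infinite}

\paragraph{Structure.}
Appendix~\ref{app:admissible} reduces a head to three properties of a triangular array.
Appendix~\ref{app:packing} bounds the length of any window on which the array has a low-rank
approximation that is also controlled \emph{above} the diagonal.
Appendix~\ref{app:lower} finds such windows. Appendices~\ref{app:upper}
and~\ref{app:transfer} are independent of these arguments.

\subsection{Admissible arrays}
\label{app:admissible}

Let $f=(f_{tj})_{j\le t}$ be indexed by an interval of integers, and put
$g_{tj}=f_{t,j-1}-f_{tj}$ wherever $j\le t$ and $j-1$ is an index. A \emph{window} is a finite
interval of indices that omits the first index, if there is one. A submatrix $g_{IJ}$ with
rows $I$ and columns $J$ is \emph{causal} if $\max J\le\min I$. Given nondecreasing
finite-valued functions $G\ge2$ and $Z\ge0$, call $f$ \emph{admissible} if:
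\begin{itemize}
\item[(A1)] $|f_{tj}|\le G(t-j)$;
\item[(A2)] every window $W$ has a subset $W^*$ with $|W^*|\ge|W|/2$ such that, for all
$t\in W$ and $u\in\R$, at most $Z(u)$ indices $j\le t$ in $W^*$ have $f_{tj}<u$;
\item[(A3)] every causal submatrix of $g$ has rank at most $m$.
\end{itemize}

\begin{lemma}
\label{lem:admissible}
Let $b$ have dimension at most $m$, and suppose that $P_{tj}\ge e^{-\bar F(t-j)}$ for a
nondecreasing finite function $\bar F\ge0$. Then $f_{tj}=-\log\lambda_t-b_{tj}$ is admissible
with
\[
G(d)=2+\bar F(d)+B+\gamma\bar F(0)+\gamma\log(1+d),\qquad Z(u)=2^\gamma e^{B+u}.
\]
Moreover, $f_{tj}\le\bar F(t-j)+B+\gamma\bar F(0)$.
\end{lemma}
\begin{proof}
By~\eqref{eq:fp}, $f_{tj}=\log(1/P_{tj})+a_{tj}-\gamma\log M_{tj}$. Since
$e^{-\bar F(0)}\le P_{jj}\le M_{tj}\le1+t-j$, we get (A1) and the last claim. The identity
$g_{tj}=\ip{q_t}{k_j-k_{j-1}}$ gives (A3).

For (A2), let $s=\max W$. Up to row $s$, the columns in $W$ receive mass only from rows in
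$W$, so $\sum_{j\in W}M_{sj}\le|W|$. Hence $W^*=\{j\in W:M_{sj}\le2\}$ contains at least half
of $W$. If $j\in W^*$, $j\le t\le s$ and $f_{tj}<u$, then $P_{tj}\ge2^{-\gamma}e^{-B-u}$. Row
$t$ has at most $Z(u)$ such entries.
\end{proof}

\subsection{A packing bound}
\label{app:packing}

\begin{lemma}
\label{lem:packing}
Let $G_0,H\ge2$, and let $x_i,y_i\in\R^m$ for $1\le i\le N$. Suppose that
\begin{enumerate}
\item[(a)] $|\ip{y_i}{x_l-x_j}|\le H$ for all $i,j,l$;
\item[(b)] $|\ip{y_i}{x_i-x_j}|\le G_0$ for all $j\le i$;
\item[(c)] for each $i$, at most $Z_0$ indices $j\le i$ have $\ip{y_i}{x_i-x_j}\le1$.
\end{enumerate}
Then $N\le C_mZ_0G_0^{(m+1)/2}\log H$, where $\log C_m=O(m\log(2m))$.
\end{lemma}
\begin{proof}
\emph{Coordinates.} Let $r\le m$ be the dimension of the span of the $y_i$. If $r=0$, then
(c) gives $N\le Z_0$. Otherwise choose among the $y_i$ a basis $v_1,\dots,v_r$ of maximal
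volume. Replace $y_i$ by its coordinate vector in this basis, and replace $x_j$ by
$(\ip{v_l}{x_j-x_1})_{l\le r}$. This preserves every inner product in the hypotheses. Now
$x_1=0$ and $\|x_j\|_\infty\le H$, and $\|y_i\|_\infty\le1$ by Cramer's rule. By (b),
$|\ip{y_i}{x_j}|\le2G_0$ for $j\le i$.

\emph{Groups.} Let $D_i$ be the largest absolute determinant of $r$ vectors chosen from the
standard basis and $x_1,\dots,x_i$. Then $1\le D_i\le(rH)^r$, so the value of
$\lfloor\log_2D_i\rfloor$ divides the indices into at most $1+r\log_2(rH)$ groups. Fix a
group with first index $i_0$, and let the columns of $V$ attain $D_{i_0}$. For $i$ in the
group, Cramer's rule gives $\|V^{-1}x_i\|_\infty\le D_i/D_{i_0}\le2$. Each column of $V$ is a
standard basis vector or an $x_j$ with $j\le i$, so $\|V^\top y_i\|_\infty\le2G_0$. Put
$\hat x_i=V^{-1}x_i/(2\sqrt r)$, and write $V^\top y_i=|V^\top y_i|u_i$ with $|u_i|=1$. Then
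$|\hat x_i|\le1$ and
\begin{equation}
\ip{y_i}{x_i-x_j}=s_i\ip{u_i}{\hat x_i-\hat x_j}\qquad\text{with }0\le s_i\le4rG_0 .
\label{eq:rescale}
\end{equation}

\emph{Colors.} Let $\delta=(4rG_0)^{-1/2}$, and take a $\delta$-net of the ball of radius two
with at most $(5/\delta)^r$ points. Choose a net point $z_i$ within $\delta$ of
$\hat x_i+u_i$, and give $i$ the color
$(z_i,\lfloor|z_i-\hat x_i|^2/\delta^2\rfloor)$. The number $|z_i-\hat x_i|^2$ lies in
$[(1-\delta)^2,(1+\delta)^2]$, so the second component takes at most $6/\delta$ values. There
are thus at most $6\cdot5^r\delta^{-(r+1)}$ colors.

Suppose that $i$ and $j$ have the same color, with net point $z$. Write
$v=\hat x_i-\hat x_j$ and $z-\hat x_i=u_i+w$, where $|w|\le\delta$. Then
\[
\delta^2\ge|z-\hat x_j|^2-|z-\hat x_i|^2=2\ip{u_i+w}{v}+|v|^2\ge2\ip{u_i}{v}-\delta^2 .
\]
By~\eqref{eq:rescale}, $\ip{y_i}{x_i-x_j}\le1$. Applying (c) to the last index of a color
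class shows that the class has at most $Z_0$ members. Multiply by the numbers of colors and
of groups.
\end{proof}

\begin{lemma}
\label{lem:window}
Let $f$ be admissible and let $W$ be a window of size $N$. Let $0\le\Delta\le N/8$ be an
integer, and let $T\subset W$ have $|T|\ge7N/8$. Suppose that a $W\times W$ matrix $\tilde g$
has rank at most $m$, has entries bounded in absolute value by $H\ge2$, and satisfies
\begin{equation}
\sum_{j\in W,\ j\le t-\Delta}|g_{tj}-\tilde g_{tj}|\le1\qquad(t\in T).
\label{eq:approx}
\end{equation}
If $f_{i+\Delta,i}\le U$ whenever $i,i+\Delta\in W$, then
\[
N\le4C_m\,Z(U+3)\,(3G(N))^{(m+1)/2}\log(NH).
\]
\end{lemma}
\begin{proof}
Write $\tilde g_{tj}=\ip{u_t}{w_j}$ with vectors in $\R^m$. At least $N/2-N/8-N/8=N/4$
indices $i\in W^*$ have $i+\Delta\in T$. For these indices put $y_i=u_{i+\Delta}$ and
$x_i=\sum_{l\in W,\,l\le i}w_l$. Hypothesis (a) of Lemma~\ref{lem:packing} holds with bound
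$NH$. For $j\le i$ we have
$\sum_{j<l\le i}g_{i+\Delta,l}=f_{i+\Delta,j}-f_{i+\Delta,i}$, so~\eqref{eq:approx} gives
\[
\bigl|\ip{y_i}{x_i-x_j}-(f_{i+\Delta,j}-f_{i+\Delta,i})\bigr|\le1 .
\]
Hence (b) holds with $G_0=3G(N)$. If $\ip{y_i}{x_i-x_j}\le1$, then $f_{i+\Delta,j}<U+3$. So
(A2) gives (c) with $Z_0=Z(U+3)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

We prove that if an admissible array on the positive integers exists, then
\begin{equation}
\liminf_{d\to\infty}G(d)\big/(d/\log d)^{2/(m+1)}>0. \label{eq:goal}
\end{equation}
This implies both parts. The profiles in the theorem are nondecreasing, so we may assume that
they are finite everywhere. For (i), apply Lemma~\ref{lem:admissible} with $\bar F=F$, for
which $G(d)=F(d)+O(\log d)$. For (ii), take $f=-b$, $G(d)=2+\sup_{t-j\le d}|b_{tj}|$ and
$W^*=W$, and let $Z(u)$ be the number of distances $d$ with $\sup_tb_{t,t-d}>-u$.

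\emph{Strategy.} We pass to a limit array of minimal rank and write it as a product of
matrices. We then discard the contracting directions of this product. What remains extends
above the diagonal with entries polynomial in $G$, as Lemma~\ref{lem:window} requires.

\medskip\noindent\emph{Step 1: an array of minimal rank.}
Admissibility for fixed $G,Z,m$ is preserved by translations and by entrywise limits. For
(A2), fix a window, pass to a subsequence on which $W^*$ is constant, and note that a strict
inequality $f_{tj}<u$ in the limit holds eventually along the sequence. By (A1) and a diagonal
argument, translates of the given array therefore converge to an admissible array on $\Z$.

Among admissible arrays on $\Z$, fix one that minimizes the largest rank $\nu\le m$ of a
causal submatrix of $g$. We have $\nu\ge1$, since otherwise $f_{tj}=f_{tt}\le G(0)$ for all
$j\le t$, contrary to (A2) in a long window. There is an integer $L$ such that every interval
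of $L$ indices contains the rows and columns of a causal $\nu\times\nu$ submatrix with
absolute determinant at least $1/L$. Indeed, if there were a violating interval for every $L$,
we could center these intervals at zero and take a limit. The result would be admissible with
all causal ranks below $\nu$.

\medskip\noindent\emph{Step 2: a matrix product.}
For each $s\in L\Z$, choose such a submatrix $g_{I_sJ_s}$ with $I_s,J_s\subset(s-L,s]$. By
(A1), the inverses of these matrices are uniformly bounded. If $g_{I\cup I_s,\,J\cup J_s}$ is
causal, then its rank equals that of its invertible submatrix $g_{I_sJ_s}$. Hence
\begin{equation}
g_{IJ}=g_{IJ_s}\,g_{I_sJ_s}^{-1}\,g_{I_sJ}. \label{eq:cross}
\end{equation}
For $s\le s'$ in $L\Z$, put $\Phi_{s',s}=g_{I_{s'}J_s}g_{I_sJ_s}^{-1}$. Then
$\|\Phi_{s',s}\|\le CG(s'-s+L)$. By~\eqref{eq:cross},
$\Phi_{s'',s'}\Phi_{s',s}=\Phi_{s'',s}$ for $s\le s'\le s''$. Two more uses
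of~\eqref{eq:cross} give
\begin{equation}
g_{tj}=g_{tJ_{s'}}\,g_{I_{s'}J_{s'}}^{-1}\,\Phi_{s',s}\,g_{I_sj}
\qquad(j+L\le s\le s'<t). \label{eq:realize}
\end{equation}

For positive multiples $p$ of $L$, let $\sigma_r(p)=\sup_s\|\wedge^r\Phi_{s+p,s}\|$. The norm
here is the largest factor by which the matrix multiplies $r$-dimensional volume. Each
$\sigma_r$ is finite and submultiplicative, so by Fekete's lemma
\[
\chi_r=\lim_{p\to\infty}p^{-1}\log\sigma_r(p)=\inf_pp^{-1}\log\sigma_r(p)
\]
exists in $[-\infty,\infty)$. We have $\chi_0=0$ and $\chi_{\nu+1}=-\infty$. If $\chi_1>0$,
then $G$ grows exponentially and \eqref{eq:goal} holds. Assume $\chi_1\le0$, and let
$r\le\nu$ be the largest index with $\chi_r\ge0$. Then $\sigma_r\ge1$ everywhere. Choose
$0<\kappa_0<-\chi_{r+1}$, and fix $p$ so large that, with $\kappa=\kappa_0p$ and
$\theta=\kappa/1000$,
\begin{equation}
\sigma_1(p)\le e^{\theta/m},\qquad\sigma_{r+1}(p)\le e^{-\kappa}. \label{eq:gap}
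\end{equation}

\medskip\noindent\emph{Step 3: separating the contracting directions.}
Let $R$ be a large integer. No constant below depends on $R$. Write $A_{i,l}=\Phi_{ip,lp}$
and $A_i=A_{i+1,i}$. Since $\sigma_r(Rp)\ge1$, we may translate the indices by a multiple of
$L$ so that $A_{R,0}$ multiplies volume on some $r$-dimensional subspace $E_0$ by at least
$e^{-\theta}$. The subspaces $E_i=A_{i,0}E_0$, $0\le i\le R$, all have dimension $r$. As a map
from $E_i\oplus E_i^\perp$ to $E_{i+1}\oplus E_{i+1}^\perp$,
\[
A_i=\begin{pmatrix}V_i&X_i\\0&D_i\end{pmatrix}\qquad(0\le i<R).
\]
Blocks are empty when $r=0$ or $r=\nu$, and an empty determinant is one. Let $V_{i,l}$ and
$D_{i,l}$ be the diagonal blocks of $A_{i,l}$.

Define $\psi_i$ by $|\det V_i|=e^{\theta-\psi_i}$, using orthonormal bases. Then $\psi_i\ge0$
by~\eqref{eq:gap}, and $\sum_{i<R}\psi_i\le2R\theta$ by the choice of $E_0$. For a unit vector
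$v\in E_i^\perp$, the map $A_i$ multiplies volume on $E_i+\R v$ by $|\det V_i|\,|D_iv|$. Also
$\|V_i^{-1}\|\le\|V_i\|^{r-1}/|\det V_i|$ when $r\ge1$. So~\eqref{eq:gap} gives
\begin{equation}
\|V_i^{-1}\|\le e^{\psi_i},\qquad\|D_i\|\le e^{\psi_i-\kappa},\qquad\|X_i\|\le e^\theta .
\label{eq:blocks}
\end{equation}

Call $i$ \emph{good} if $\psi$ has mean at most $\kappa/4$ on every subinterval of
$\{0,\dots,R-1\}$ that contains $i$. The other indices are covered by intervals with mean
above $\kappa/4$, and a minimal such cover contains each point at most twice. Their number is
therefore at most $(8/\kappa)\sum_i\psi_i\le0.016R$.

Let $\pr$ be the orthogonal projection onto $E_R$, and put $\pi_i=V_{R,i}^{-1}\pr A_{R,i}$.
This map is the identity on $E_i$. On $E_i^\perp$, multiplying out the triangular blocks gives
\[
\pi_i=\sum_{l=i}^{R-1}V_{l+1,i}^{-1}X_lD_{l,i}.
\]
For good $i$, the term with index $l$ has norm at most $Ce^{-\kappa(l-i)/2}$
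by~\eqref{eq:blocks}. Thus $\|\pi_i\|\le C$. Since $\mathrm{Id}-\pi_i$ vanishes on $E_i$, we
obtain, for good $i$ and $0\le l\le i$,
\begin{equation}
\|(\mathrm{Id}-\pi_i)A_{i,l}\|\le C\|D_{i,l}\|\le Ce^{-3\kappa(i-l)/4}. \label{eq:decay}
\end{equation}

\medskip\noindent\emph{Step 4: the approximation.}
Take $W=\{1,\dots,(R-1)p\}$. For $t,j\in W$ let $i=\lceil t/p\rceil-1$ and
$l=\lceil j/p\rceil+1$, both of which lie in $[0,R]$. The row vector
$u_t=g_{tJ_{ip}}g_{I_{ip}J_{ip}}^{-1}$ and the column vector $w_j=g_{I_{lp}j}$ have norm at
most $C$. On the whole square $W\times W$, define
\[
\tilde g_{tj}=\bigl(u_tV_{R,i}^{-1}\bigr)\bigl(\pr A_{R,l}\,w_j\bigr).
\]
This matrix has rank at most $r$. If $r\ge1$, then $V_{R,i}^{-1}=V_{i,0}V_{R,0}^{-1}$ and
$\|V_{R,0}^{-1}\|\le e^\theta\|A_{R,0}\|^{r-1}$. So in all cases its entries are bounded by
$H=CG(Rp+L)^{m+1}$.

If $t-j\ge2p$, then $l\le i$. In that case~\eqref{eq:realize} gives $g_{tj}=u_tA_{i,l}w_j$,
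and hence
\[
g_{tj}-\tilde g_{tj}=u_t(\mathrm{Id}-\pi_i)A_{i,l}w_j .
\]
Let $T$ consist of the $t\in W$ for which $i$ is good, so that $|T|\ge7|W|/8$.
By~\eqref{eq:decay}, there is a $\Delta\ge2p$, independent of $R$, for
which~\eqref{eq:approx} holds.

Given a large $d$, take $R=\lfloor d/p\rfloor-1$, so that $Rp+L\le d$.
Lemma~\ref{lem:window} with $U=G(\Delta)$ gives
\[
d\le C\,G(d)^{(m+1)/2}\log\bigl(d\,G(d)\bigr).
\]
Either $G(d)\ge d$, or the logarithm is at most $2\log d$. Both cases
give~\eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

We first build one scale. For times $s\le t$, write $\Delta X=X(t)-X(s)$, and similarly for
other functions.

\begin{lemma}
\label{lem:snake}
Let $m\ge2$. There are constants $c_1\in(0,1]$ and $C$ such that, for every integer $R\ge2$,
there exist $X,\Pi:\R\to\R^{m-1}$ and $Y:\R\to\R$ with the following properties. We have
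$|X|,|\Pi|\le mR$ and $|Y|\le m^2R^2$ everywhere, and $|X(t)|+|\Pi(t)|+|Y(t)|\le2t$ for
$0\le t\le\frac12$. For $\tau=t-s\ge0$, the quantities
\[
\varphi=\Delta Y+\ip{\Pi(t)}{\Delta X},\qquad\omega=|\Delta X|+|\Delta\Pi|
\]
satisfy
\begin{align}
\varphi-c_1\omega&\ge c_1\min(\tau,1)-3\min(\tau/R^{m-1},1),\label{eq:snake-lower}\\
\varphi+c_1\omega&\le CR^2\min(\tau,1).\label{eq:snake-upper}
\end{align}
\end{lemma}
\begin{proof}
Let $T=R^{m-1}$, and take a Hamiltonian path of the grid $\{0,\dots,R-1\}^{m-1}$ that starts
at the origin. In $\{0,\dots,R-1\}^{m-1}\times\Z$, follow it forward in the even layers and
backward in the odd layers, and join consecutive layers by an upward edge. This gives a
self-avoiding lattice path. Parametrize it at unit speed as $\Gamma=(X,V)$, with time zero at
the midpoint of the edge entering layer zero. Shift the height $V$ so that $V(0)=0$.

Then $X=0$ on $[-\frac12,\frac12]$, the height is nondecreasing, and $V(kT)=k$ for $k\in\Z$.
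Hence $\zeta(t)=V(t)-t/T$ is $1$-Lipschitz and $|\zeta|\le1$. Define
\[
\xi(t)=\tfrac1{20}\bigl(X(t+\tfrac12)-X(t-\tfrac12)\bigr),\qquad
\Pi=X+\xi,\qquad Y=\zeta-\tfrac12|X|^2 .
\]
The stated bounds on $X,\Pi,Y$ follow directly. Expanding the inner product gives
\[
\varphi=\Delta\zeta+\tfrac12|\Delta X|^2+\ip{\xi(t)}{\Delta X}.
\]
Since $|\Delta X|\le\min(\tau,mR)$, $|\xi|\le\frac1{20}$ and
$|\Delta\xi|\le\frac1{10}\min(\tau,1)$, this proves~\eqref{eq:snake-upper}.

Next, $\Delta\zeta\ge\min(\Delta V,1)-3\min(\tau/T,1)$. For $\tau\le T$ this follows from the
definition of $\zeta$, and for $\tau>T$ it follows from $\Delta\zeta\ge-2$. Also
$\omega\le2|\Delta X|+\min(\tau,1)$. For~\eqref{eq:snake-lower} it therefore suffices to show
that
\[
\varphi_0=\min(\Delta V,1)+\tfrac12|\Delta X|^2+\ip{\xi(t)}{\Delta X}
\]
is at least an absolute positive constant times $\min(\tau,1)+|\Delta X|$.

\emph{Case $\tau\le\frac12$.} Since $0\le\Delta V\le\frac12$ and $V$ is $1$-Lipschitz,
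\[
20\varphi_0\ge\ip{\Gamma(t+\tfrac12)-\Gamma(t-\tfrac12)}{\Delta\Gamma}
=\int_s^t\!\int_{t-1/2}^{t+1/2}\ip{\Gamma'(u)}{\Gamma'(v)}\,dv\,du .
\]
On $[t-\frac12,t+\frac12]$ the path consists of two straight pieces, of lengths $\ell$ and
$1-\ell$, whose directions are equal or orthogonal. So the integrand is nonnegative, and it
equals one when $u$ and $v$ lie in the same piece. If $\ell\ge\frac12$, the first piece
contains $[s,t]$. If $\frac14\le\ell<\frac12$, both pieces have length at least $\frac14$. If
$\ell<\frac14$, the second piece contains at least half of $[s,t]$. In each case the integral
is at least $\tau/4$. This suffices, because $|\Delta X|\le\tau$.

\emph{Case $\tau>\frac12$.} Two points on equal or consecutive edges are at distance at least
$\tau/\sqrt2$. Points on any other two edges of a self-avoiding lattice path are at distance
at least one. Thus $|\Delta\Gamma|>\frac13$, and one of $\Delta V$ and $|\Delta X|$ is at
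least $\frac16$. It follows that
$\Theta=\min(\Delta V,1)+\frac14|\Delta X|^2\ge\frac1{144}$. Since
$\ip{\xi(t)}{\Delta X}\ge-\frac14|\Delta X|^2-\frac1{400}$, we get
\[
\varphi_0\ge\Theta-\tfrac1{400}\ge\tfrac12\Theta
\ge\max\bigl(\tfrac1{288},\tfrac18|\Delta X|^2\bigr)\ge\tfrac1{576}(1+|\Delta X|).\qedhere
\]
\end{proof}

\noindent\emph{Superposition.} Let $\Lambda=6m/c_1$. Take integers $R_i\ge2$, amplitudes
$A_i$ and time scales $h_i$, for $i\ge0$, such that $A_0=h_0=1$ and
\begin{equation}
A_{i+1}=\Lambda R_iA_i,\qquad 2\Lambda^2R_i^2\le h_{i+1}/h_i\le R_i^{m+1}.
\label{eq:scales}
\end{equation}
Using the functions of Lemma~\ref{lem:snake} for $R=R_i$, put $X_i(t)=A_iX(t/h_i)$,
$\Pi_i(t)=A_i\Pi(t/h_i)$ and $Y_i(t)=A_i^2Y(t/h_i)$. The scales below $i$ are small compared
with $A_i$:
\begin{equation}
\sum_{l<i}\sup_t\max(|X_l(t)|,|\Pi_l(t)|)\le\sum_{l<i}mR_lA_l
=\frac m\Lambda\sum_{l<i}A_{l+1}\le c_1A_i . \label{eq:finer}
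\end{equation}
For $t\ge0$ define
\[
x=\sum_iX_i,\qquad p=\sum_i\Pi_i,\qquad y=\sum_iY_i-\sum_i\sum_{l<i}\ip{\Pi_i}{X_l}.
\]
For fixed $t$ and large $i$, the terms of index $i$ are $O(tA_i^2/h_i)$, and
$A_i^2/h_i\le2^{-i}$ by~\eqref{eq:scales}. So all the series converge absolutely. Set
\[
q_t=(p(t),1),\qquad k_j=(x(j),y(j)),\qquad b_{tj}=\ip{q_t}{k_j-k_t}.
\]
This bias has dimension at most $m$, and $b_{tt}=0$.

Let $d=t-j\ge1$, and take increments between times $j$ and $t$. Expanding
$-b_{tj}=\Delta y+\ip{p(t)}{\Delta x}$ gives the identity
\[
-b_{tj}=\sum_i\bigl(\Delta Y_i+\ip{\Pi_i(t)}{\Delta X_i}\bigr)
+\sum_i\sum_{l<i}\bigl(\ip{\Pi_l(t)}{\Delta X_i}-\ip{X_l(j)}{\Delta\Pi_i}\bigr).
\]
By~\eqref{eq:finer}, the inner sum over $l$ has absolute value at most
$c_1A_i(|\Delta X_i|+|\Delta\Pi_i|)$. This is $A_i^2$ times the term $c_1\omega$ of
Lemma~\ref{lem:snake} at $\tau=d/h_i$. With $\mu_i=A_i^2\min(d/h_i,1)$, that lemma gives
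\[
\sum_i\Bigl(c_1\mu_i-3A_i^2\min\Bigl(\frac d{h_iR_i^{m-1}},1\Bigr)\Bigr)
\le-b_{tj}\le C\sum_iR_i^2\mu_i .
\]
By~\eqref{eq:scales}, $A_{i+1}^2\ge\Lambda^2A_i^2$ and
$A_{i+1}^2/h_{i+1}\ge\Lambda^2A_i^2/(h_iR_i^{m-1})$. So the term subtracted at scale $i$ is
at most $3\Lambda^{-2}\mu_{i+1}\le\frac12c_1\mu_{i+1}$. Therefore
\begin{equation}
\frac{c_1}2\sum_i\mu_i\le-b_{tj}\le C\sum_iR_i^2\mu_i . \label{eq:twosided}
\end{equation}

\medskip\noindent\emph{Part (i).} Take $R_i=R$ and $h_i=A_i^{2/\alpha}$, so that
$h_{i+1}/h_i=(\Lambda R)^{2/\alpha}$. Since $2<2/\alpha<m+1$, condition~\eqref{eq:scales}
holds for large $R$. Now $\mu_i=h_i^\alpha\min(d/h_i,1)$. These terms increase geometrically
while $h_i\le d$ and decrease geometrically once $h_i>d$, so $\sum_i\mu_i\asymp d^\alpha$.
The bounds on $X,\Pi,Y$ in Lemma~\ref{lem:snake} and~\eqref{eq:finer} likewise give
\[
|x(t)|+|p(t)|+|y(t)|\le C\sum_ih_i^\alpha\min(t/h_i,1)=O(t^\alpha).
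\]
Multiplying the queries by a constant makes the lower constant in~\eqref{eq:twosided} equal
to one.

\medskip\noindent\emph{Part (ii).} Let $\alpha=2/(m+1)$. Take $R_i=2^iR_0$ with
$R_0^{m-1}\ge8\Lambda^2$, and $h_{i+1}=R_i^{m+1}h_i$. Then~\eqref{eq:scales} holds and
$A_i^2=\Lambda^{2i}h_i^\alpha$. Choose $i$ with $h_i\le d<h_{i+1}$. Since $h_i\ge2^{i^2/2}$,
we have $i+1=O(\sqrt{\log(2+d)})$. For the lower bound,
\[
\mu_i=A_i^2=\Lambda^{2i}R_i^{-2}h_{i+1}^\alpha\ge R_0^{-2}d^\alpha .
\]
For the upper bound, the terms $R_l^2\mu_l$ at least double at each step on $l\le i$, and
they at least halve at each step on $l\ge i+1$. Their sum is thus at most
$4R_{i+1}^2A_{i+1}^2\le e^{C(i+1)}h_i^\alpha\le e^{C(i+1)}d^\alpha$. Insert these bounds
in~\eqref{eq:twosided} and multiply the queries by a constant. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}
\label{app:transfer}

On the diagonal, \eqref{eq:fp} reads $P_{tt}^{1+\gamma}=\lambda_tK_{tt}$, so
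$\lambda_t\le e^B$. Set $M_{j-1,j}=0$. As in~\cite[\S3.1]{lian}, convexity gives
\[
M_{ij}^{1+\gamma}-M_{i-1,j}^{1+\gamma}\le(1+\gamma)P_{ij}M_{ij}^\gamma
=(1+\gamma)\lambda_iK_{ij}.
\]
Summing over $i$ yields $M_{tj}^{1+\gamma}\le(1+\gamma)e^{2B}\Sigma$.

Now let $t$ minimize $\lambda_t$ over any finite initial segment of rows. For $j\le t$ we
have $M_{tj}\ge P_{jj}\ge(e^{-B}\lambda_t)^{1-\rho}$. Hence
\[
1=\lambda_t\sum_{j\le t}K_{tj}M_{tj}^{-\gamma}\le\lambda_t^{1-\rho}e^{(1+\rho)B}\Sigma .
\]
This bounds every normalizer from below, and with it every $P_{jj}$ and every $M_{tj}$. So
$P_{tj}e^{-b_{tj}}=\lambda_te^{a_{tj}}M_{tj}^{-\gamma}$ lies between two positive constants
that depend only on $\Sigma,B,\rho$. \qed

\section{Proofs for Section~\ref{sec:finite}}
\label{app:finite}

\paragraph{Structure.}
The lower bound again uses Lemma~\ref{lem:window}. In place of compactness, it finds the
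approximation by Gaussian elimination on nested windows. The upper bound is an explicit sum
of exponentials.

\subsection{Proof of Theorem~\ref{thm:power}(i)}

Constants depend only on $c,\rho,B,\eta$. Put $L=\log\log n$. We may assume that $n$ is large
and that $m\le L/\log c$. Apply Lemma~\ref{lem:admissible} with
$\bar F(d)=c\log(1+d)+\log(1/\eta)$. It gives an admissible array with
\[
f_{tj}\le c\log(1+t-j)+C,\qquad G(n)\le C\log n,\qquad Z(u)\le Ce^u,\qquad|g_{tj}|\le n .
\]
Let $Q=\exp(C_1L^2)\ge8$, where $C_1$ is chosen below. Define $N_{m+1}=1$ and
$N_r=\lceil QN_{r+1}^c\rceil$ for $r=m,\dots,0$. We claim that $n\le N_0$.

Suppose not. Call $r\in\{0,\dots,m\}$ \emph{attained} if there are a window $W$ of size $N_r$
and sets $I,J$ of size $r$ with
\[
\max J\le\min W,\qquad\max W\le\min I,\qquad|\det g_{IJ}|\ge n^{-r}.
\]
For $r=0$ this only asks for a window of size $N_0$, which exists. Take the largest attained
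$r$, with its $W,I,J$, and put
\[
\tilde g=g_{WJ}\,g_{IJ}^{-1}\,g_{IW}\qquad(\tilde g=0\text{ if }r=0).
\]
This matrix is defined on all of $W\times W$ and has rank at most $m$. By Cramer's rule, its
entries are bounded by $r\cdot r!\,n^{2r+1}\le n^{5m}$.

Let $\Delta=N_{r+1}-1\le N_r/8$, and take $t,j\in W$ with $t-j\ge\Delta$. If $t\in I$ or
$j\in J$, then $g_{tj}=\tilde g_{tj}$. Otherwise the Schur complement formula gives
\[
|g_{tj}-\tilde g_{tj}|=\frac{|\det g_{I\cup\{t\},\,J\cup\{j\}}|}{|\det g_{IJ}|}.
\]
If $r=m$, the numerator vanishes by (A3). If $r<m$, it is less than $n^{-r-1}$, since
otherwise the window $\{j,\dots,j+\Delta\}$ would show that $r+1$ is attained. So the error is
always less than $1/n$, and \eqref{eq:approx} holds with $T=W$.

Lemma~\ref{lem:window} with $U=c\log N_{r+1}+C$ now gives
\[
N_r\le C\,C_m\,N_{r+1}^c\,(C\log n)^{(m+1)/2}\,m\log n\le e^{C_2L^2}N_{r+1}^c,
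\]
where $C_2$ does not depend on $C_1$. For $C_1>C_2$ this contradicts the definition of $N_r$,
and the claim follows. Finally, $\log N_r\le\log(2Q)+c\log N_{r+1}$, so
\[
\log n\le\log N_0\le(1+c+\dots+c^m)\log(2Q)\le Cc^mL^2 .
\]
Take logarithms to base $c$. \qed

\subsection{Proof of Theorem~\ref{thm:power}(ii)}

Let $m=\lceil\log_c\log n\rceil$, and define $\beta>0$ by $\beta(1-1/c)=3\log c$. Put
$\ell_0=0$. For $i\ge1$ put $\ell_i=c^i+\beta i$ and $\tau_i=\ell_ie^{\ell_i/c}$. Let
$b_{tj}=b(t-j)$, where
\[
b(d)=-\sum_{i=1}^m(\ell_i-\ell_{i-1})\bigl(1-e^{-d/\tau_i}\bigr).
\]
Up to a constant, which the row normalizers absorb, this is a kernel of the representation
$A=\operatorname{diag}(e^{-1/\tau_1},\dots,e^{-1/\tau_m})$. Also $b(0)=0$.

\emph{The kernel stays above the power law.} Given $d$, let $i\le m$ be the largest index
with $\ell_i\le c\log(1+d)$. The first $i$ terms of $-b(d)$ sum to at most $\ell_i$. If $i<m$,
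then $d<e^{\ell_{i+1}/c}$, and the remaining terms sum to at most
\[
\sum_{l>i}\frac{\ell_ld}{\tau_l}\le\sum_{l>i}e^{(\ell_{i+1}-\ell_l)/c}
\le\frac1{1-e^{-\beta/c}} .
\]
Hence $b(d)\ge-c\log(1+d)-C$, with $C$ depending only on $c$.

\emph{Its weights have a bounded sum.} Put $d_0=0$ and $d_i=\ell_i\tau_i$. If $d\ge d_i$ and
$i\le m$, the first $i$ terms give $-b(d)\ge\ell_i(1-e^{-\ell_i})\ge\ell_i-1$. Therefore
\[
\sum_{0\le d<n}e^{b(d)}\le\sum_{i=0}^{m-1}(d_{i+1}+1)e^{1-\ell_i}+ne^{1-\ell_m}.
\]
For $i\ge1$ we have $d_{i+1}e^{-\ell_i}=\ell_{i+1}^2e^{\beta/c}c^{-3i}=O(c^{-i})$. Also
$n\le\exp(c^m)\le e^{\ell_m}$. So the right side is bounded by a constant depending only on
$c$. Lemma~\ref{lem:transfer} now gives~\eqref{eq:floor}, with $\eta$ depending only on
$c,\rho,B$. \qed

\end{document}
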